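# The minimax rate of perturbation multi-dividing ontology learning with heterogeneous data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perturbation multi-dividing ontology learning, or adversarially robust multipartite ranking, seeks a score function that orders $k$ classes of vertices correctly after the vertices have been moved by an adversary. We determine its minimax rate. If the level sets of the ontology function space have VC dimension $d$ and each class supplies $n$ independent vertices, the optimal normalized excess risk at confidence $1-\delta$ is of order $\sqrt{(d+\log(1/\delta))/(kn)}$, the same as without perturbation. The upper bound holds for arbitrary perturbation sets and every bounded separately quasi-convex loss. The vertices may all have different distributions. If each depends on fewer than $\Delta$ others, the optimal rate is multiplied by $\sqrt\Delta$. The upper bound follows from a repair theorem: any function in the space, however badly it overfits, can be converted into a score function whose perturbed expected risk exceeds the original perturbed empirical risk by at most this rate.

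**Keywords:** Ontology, multi-dividing learning, multipartite ranking, adversarial perturbation, non-IID data, minimax rate.

**2020 MSC:** 68Q32, 68T05.

## 1. Introduction

An ontology organizes concepts as the vertices of a graph, and an ontology function gives each vertex a real score. In multi-dividing ontology learning, the vertices belong to $k$ ordered classes, called rates, and a vertex of rate $a$ should score above a vertex of rate $b$ whenever $a<b$. Statistically this is multipartite ranking, and for $k=2$ it is maximization of the area under the ROC curve. Generalization bounds without perturbation can be found in Clémençon et al. [6] and Gao and Farahani [9].

Gao and Zhou [10] introduced the perturbation version, in which one vertex of each pair is replaced by the worst point of a neighborhood. They bounded the perturbed risk by the unperturbed empirical risk plus several terms. One term is proportional to the perturbation radius and need not vanish as the sample grows. Another is an entropy integral in the supremum norm, which is infinite for the misranking loss even for linear scores in the plane. They left heterogeneous and non-IID data as an open problem. The question behind their work is how many samples the perturbed problem really needs.

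Several authors have treated neighboring problems. Tu et al. [18] bounded adversarial risks through Wasserstein balls, and Mo et al. [14] gave error bounds for adversarial bipartite ranking. Wen et al. [19] analyzed adversarial metric learning by uniform convergence. Montasser et al. [16] showed that VC classes of classifiers are learnable under arbitrary perturbations, although the learner may have to leave the class. Attias and Hanneke [4] proved learnability for regression. Recently, Montasser [15] obtained sample complexity linear in the VC dimension, and Hanneke and Shaeiri [11] found the optimal agnostic rate. These last two results concern binary classification with IID data, and their leave-one-out analysis uses exchangeability.

In this paper, we prove that the minimax excess risk of the multi-dividing problem is of order

$$\sqrt{\frac{\Delta\,(d+\log(1/\delta))}{kn}}$$

whenever this quantity is below one. The constants are universal, and nothing depends on the size or shape of the perturbations. To our knowledge, the result is new even for IID bipartite ranking, and its non-IID part is new even for robust classification. Two natural reductions to classification fail. Pairs cannot be treated as single examples, because the comparison class can have infinite VC dimension when $d=2$. Level sets cannot be repaired one at a time without losing a logarithmic factor. Section 5 gives both examples.

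Our proof uses the following earlier ideas. Lemma 3.1 is the bagging argument of Montasser [15] (see also [11]), and boosting a robust weak learner into a compression scheme comes from [16]. One-sided covers of size independent of the sample appear in Alon et al. [2], and Zou [20] chains them for partial concept classes. Fractional covers are due to Alon et al. [1]. Ashkezari and Ben-David [3] chain one-sided fractional covers in online classification, controlling distances through the advantage of an approximant; inequality (4.2) below is of the same kind. What we add is a representation of scores by binary search over compressed sets, a pairwise deviation inequality for such scores that is uniform in $k$ and needs no exchangeability, and the resulting repair algorithm.

Section 2 describes the model, Section 3 contains the lemmas, and Section 4 proves the theorems. Section 5 discusses their limits.

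## 2. Setting

This section fixes the function space, the loss and the sampling model. The letters $C,C',C_1,c$ denote positive universal constants. All sets and functions that occur are assumed measurable.

### 2.1. Standard multi-dividing ontology learning

Let $V$ be the vertex space, $\mathbb I\subseteq\mathbb R$ an interval, and $\mathcal F$ a space of ontology functions $f:V\to\mathbb I$. Let $d$ be the VC dimension of the sets $\{f>t\}$ with $f\in\mathcal F$ and $t\in\mathbb R$. For instance, linear scores on $\mathbb R^p$ have $d\le p+1$. Unless stated otherwise, $1\le d<\infty$.

Write $\mathcal H$ for the family of sets $f^{-1}(B)$, where $f\in\mathcal F$ and $B\subseteq\mathbb I$ is upward closed. On finite sets it has the same traces as the sets $\{f>t\}$, so its VC dimension is $d$.

A function $\varphi:\mathbb I\to[0,1]$ is *quasi-convex* if every set $\{\varphi\le\theta\}$ is an interval, possibly empty. A supremum of quasi-convex functions is quasi-convex. An *ontology loss* is a function $l:\mathbb I^2\to[0,1]$ that is quasi-convex in each argument separately. After scaling, this covers every bounded convex loss, every bounded loss monotone in each argument, and every bounded nondecreasing function of $|s-t|$. In particular it covers the misranking loss

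$$l_0(s,t)=\mathbf 1[s<t]+\tfrac12\mathbf 1[s=t].$$

For $k\ge2$ rates, the standard risk of $f$ is the sum over $a<b$ of $\mathbb E\,l(f(v^a),f(v^b))$, where $v^a$ and $v^b$ are independent vertices of rates $a$ and $b$. We divide this sum by $k^2$.

### 2.2. Perturbation multi-dividing ontology learning with heterogeneous data

We describe a vertex by a *record* $x=(a,U,W)$. Here $a$ is its rate, and $U,W$ are arbitrary nonempty subsets of $V$. The vertex can be moved anywhere in $U$ when it should be the higher-scoring member of a pair, and anywhere in $W$ when it should be the lower-scoring member. For $h:V\to\mathbb I$ and $x'=(a',U',W')$, put

$$L_h(x,x')=\mathbf 1[a<a']\sup_{u\in U,\;w\in W'}l(h(u),h(w)).$$

The learner observes a sample $S=(x_i)$ of records $x_i=(a_i,U_i,W_i)$. The rates $a_i$ are fixed, and $n_a\ge1$ records have rate $a$. Each record has its own unknown law $\mathcal D_i$.

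The records may be dependent. We assume there is a graph on the indices, of maximum degree at most $\Delta-1$, such that any two disjoint index sets with no edge between them carry independent families of records. The learner knows the integer $\Delta$ but need not know the graph. Independent data have $\Delta=1$.

Set

$$p_i=\frac1{k\,n_{a_i}},\qquad N=k\min_a n_a,\qquad P=\sum_ip_i\mathcal D_i,$$

and let $\widehat P$ put mass $p_i$ at $x_i$. Thus $\sum_ip_i=1$ and $p_i\le1/N$. Writing $P^2g$ for the integral of $g$ against $P\times P$, the perturbed expected and empirical risks are

$$R(h)=P^2L_h,\qquad \widehat R(h)=\widehat P^2L_h .$$

If the data are IID within each rate, $U=v+\mathcal B$ and $W=\{v\}$, then $k^2R$ and $k^2\widehat R$ are the risks (2.1) and (2.2) of [10]. The rotations and rate-dependent affine maps in the open problem of [10] are covered by taking $U$ and $W$ to be the images of $v$ under the permitted maps.

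For $\delta\in(0,1)$ we write

$$\varepsilon=\sqrt{\frac{\Delta\,(d+\log(1/\delta))}{N}} .$$

## 3. Preliminaries

We approximate a given ontology function at a sequence of scales. At scale $j$ the approximant has up to $2^{j+1}$ values, but each of its level sets depends on only $O(dj^2)$ records.

### 3.1. New concepts and remarks

A *labelled set* is a pair $(B,y)$ with $\emptyset\ne B\subseteq V$ and $y\in\{0,1\}$. A set $A\subseteq V$ *respects* $(B,y)$ if $\mathbf 1_A=y$ everywhere on $B$.

We use the following classical fact [5]. There is an integer $m\le Cd$ such that, for $m$ IID points from any distribution labelled by a member of $\mathcal H$, the largest error probability of a consistent member of $\mathcal H$ has expectation at most $1/200$. Fix this $m$.

**Lemma 3.1** (after [15]). *There is a map $\Psi$, depending only on $\mathcal H$, from $m$-tuples of labelled sets to subsets of $V$ with the following property. Let $\mu$ be a finitely supported distribution on labelled sets that are all respected by one $H\in\mathcal H$. Then*

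$$\mathbb E_{Z\sim\mu^m}\;\mu\{\text{labelled sets not respected by }\Psi(Z)\}\le 1/30 .$$

*Proof.* For each $m$-tuple $Z$, fix $e(Z)\in\mathcal H$ respecting all its entries if such a set exists, and let $e(Z)=\emptyset$ otherwise. Let $\Psi(Z)$ consist of the points lying in more than half of the $m^m$ sets $e(Z_{i_1},\dots,Z_{i_m})$.

Fix labelled sets $(B_i,y_i)$, $1\le i\le m+1$, respected by $H$. Call $i$ bad if $\Psi$, applied to the other $m$, does not respect $(B_i,y_i)$. Choose $u_i\in B_i$ witnessing this for bad $i$, and arbitrarily for other $i$.

Draw $m$ independent uniform indices and apply $e$ to the corresponding labelled sets. The result is consistent with the drawn points $(u_i,y_i)$. Its expected error under the uniform distribution on all $m+1$ points is therefore at most $1/200$. A bad index $i$ is missed with probability $(m/(m+1))^m\ge1/3$. Conditionally on this, the result errs at $u_i$ with probability at least $1/2$. So the fraction of bad indices is at most $6/200<1/30$. Averaging over $m+1$ independent draws from $\mu$ proves the lemma. □

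Each record $x_i$ gives four labelled sets, $(U_i,0),(U_i,1),(W_i,0),(W_i,1)$. Let $\Omega$ be the set of their *addresses*, an address being an index $i$ and one of these four choices. Let $\pi$ give mass $p_i/4$ to each address with index $i$. Neither $\Omega$ nor $\pi$ depends on the observed records.

A *code with $T$ blocks* is an element $\omega\in(\Omega^m)^T$. Given $S$, apply $\Psi$ to the labelled sets addressed by each block. Let $A(\omega)$ consist of the points lying in more than half of these $T$ sets.

For $j\ge1$, put $M_j=2^{j+1}$ and $T_j=2j+3$. Suppose that we have codes $\omega_{j,s}$, $1\le s<M_j$, each with $T_j$ blocks, and put $A_{j,s}=A(\omega_{j,s})$. These sets need not be nested. Define $q_j(v)\in\{0,\dots,M_j-1\}$ by binary search. Start with $(\alpha,\beta)=(0,M_j)$. While $\beta-\alpha>1$, let $s=(\alpha+\beta)/2$, and replace $\alpha$ by $s$ if $v\in A_{j,s}$, and $\beta$ by $s$ otherwise. Return $\alpha$. This construction has two properties.

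* **(B1)** If $q_j(v)=s$, then $v\in A_{j,s}$ unless $s=0$, and $v\notin A_{j,s+1}$ unless $s=M_j-1$.
* **(B2)** The set $\{s\le q_j\le s'\}$ is determined by the at most $2(j+1)$ sets queried on the search paths to $s$ and $s'$.

The first is the loop invariant. For the second, the search for $v$ either follows the path to $s$ or first leaves it upward or downward, and this decides how $q_j(v)$ compares with $s$.

Let $\mathcal T_j$ be the following list of sets of records: the empty set and, for $0\le s\le s'<M_j$, the sets

$$\{(a,U,W):q_j(U)\subseteq[s,s']\},\qquad\{(a,U,W):q_j(W)\subseteq[s,s']\}.$$

The list has at most $4^{j+2}$ entries and includes the set of all records. Let $\mathcal T_0$ contain only the set of all records.

### 3.2. Some intermediate results

In the next three lemmas the sample is fixed.

**Lemma 3.2.** *Let $H\in\mathcal H$, and let $G\subseteq\Omega$ be the set of addresses whose labelled sets $H$ respects. For each $T\ge1$ there is a distribution $\nu$ on codes with $T$ blocks such that*

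1. *$\nu(\omega)\le2^{6mT^2}\pi^{mT}(\omega)$ for every $\omega$;*
2. *for every $\omega$ in the support of $\nu$, the addresses in $G$ that $A(\omega)$ does not respect have $\pi$-mass at most $2^{-T}$.*

*Proof.* If $\pi(G)\le2^{-T}$, take $\nu=\pi^{mT}$. Otherwise use boosting [8]. For $z\in G$, let $b_t(z)$ count the blocks among the first $t$ whose $\Psi$-image does not respect $z$. Put

$$\Phi_t=\sum_{z\in G}\pi(z)16^{b_t(z)},\qquad \pi_t(z)=\mathbf 1_G(z)\,\pi(z)16^{b_t(z)}/\Phi_t .$$

Draw block $t+1$ from $\pi_t^m$, conditioned on its $\Psi$-image failing on $\pi_t$-mass at most $1/15$. By Lemma 3.1 and Markov's inequality, this event has probability at least $1/2$.

Since $\Phi_t\ge\pi(G)>2^{-T}$, we have $\pi_t\le2^{5T}\pi$. Given the earlier blocks, each block thus has density at most $2\cdot2^{5mT}\le2^{6mT}$ relative to $\pi^m$. This proves the first assertion.

Next, $\Phi_{t+1}\le(1+15/15)\Phi_t$, so $\Phi_T\le2^T$. If $A(\omega)$ does not respect $z\in G$, then $b_T(z)\ge T/2$. Such addresses have mass at most $\Phi_T/4^T\le2^{-T}$. □

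**Lemma 3.3.** *For $f\in\mathcal F$ and $j\ge1$, there is a nondecreasing map $\psi:\mathbb I\to\mathbb I$ with at most $M_j$ values such that*

$$\widehat P^2(L_{\psi\circ f}-L_f)_+\le16\cdot2^{-j}.$$

*Proof.* Let $\mu$ put mass $p_i/4$ at each of the extended reals $\inf f(U_i)$, $\sup f(U_i)$, $\inf f(W_i)$ and $\sup f(W_i)$. Take its quantiles of orders $s2^{-j}$, $1\le s<2^j$. Those lying in $\mathbb I$ divide $\mathbb I$ into fewer than $M_j$ cells: the quantiles themselves, and the remaining intervals, which we call gaps. Each gap has $\mu$-mass at most $2^{-j}$. Let $\psi$ send each cell to one of its own points.

Fix an interval $I$, and suppose that $f(U_i)\subseteq I$ but $\psi(f(u))\notin I$ for some $u\in U_i$. If $\psi(f(u))$ lies below $I$, the cell of $f(u)$ is a gap containing both a point of $I$ and a point below $I$. At most one gap has this property. It contains $\inf f(U_i)$, because

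$$\psi(f(u))\le\inf f(U_i)\le f(u).$$

These indices $i$ therefore have total weight at most $4\cdot2^{-j}$. The case above $I$ is symmetric.

Now let $\varphi:\mathbb I\to[0,1]$ be quasi-convex. Take $I=\{\varphi\le\theta\}$ and use the identity

$$(\alpha-\beta)_+=\int_0^1\mathbf 1[\beta\le\theta<\alpha]\,d\theta\qquad(\alpha,\beta\in[0,1]).\tag{3.1}$$

This gives

$$\sum_ip_i\Big(\sup_{U_i}\varphi\circ\psi\circ f-\sup_{U_i}\varphi\circ f\Big)_+\le8\cdot2^{-j},$$

and the same holds for the sets $W_i$. For each fixed second record, apply this to $\varphi(s)=\sup_{w\in W'}l(s,f(w))$. Then, for each fixed first record, apply it to $\varphi(t)=\sup_{u\in U}l(\psi(f(u)),t)$. Averaging and adding the two bounds proves the lemma. □

We can now define the approximant of $f$ at scale $j$. List the values of $\psi$ in increasing order as $t_0,t_1,\dots$, repeating the last one until there are $M_j$ entries. Let $q(v)$ be the least $s$ with $\psi(f(v))=t_s$. The sets $H_s=\{q\ge s\}$ belong to $\mathcal H$. Draw $\omega_{j,s}$ from the distribution of Lemma 3.2 for $H_s$ and $T_j$. Given $S$ and $f$, all these draws are independent, over both $j$ and $s$. Set

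$$h_j(v)=t_{q_j(v)}.\tag{3.2}$$

**Lemma 3.4.** *For every outcome of the codes, $\widehat P^2(L_{h_j}-L_f)_+\le18\cdot2^{-j}$.*

*Proof.* Call a record of the sample safe if, for every $s$, the set $A_{j,s}$ respects each of its four labelled sets that $H_s$ respects. By Lemma 3.2, the unsafe records have total weight at most $4M_j2^{-T_j}=2^{-j}$.

Let $B$ be one of the two sets of a safe record, let $v\in B$, and put $s=q_j(v)$. If $s>\max_Bq$, then $B$ is disjoint from $H_s$ and hence from $A_{j,s}$. If $s<\min_Bq$, then $B$ lies in $H_{s+1}$ and hence in $A_{j,s+1}$. Both contradict (B1). Thus $h_j(v)$ lies between the minimum and maximum of $\psi\circ f$ on $B$, and both are attained.

Applying quasi-convexity to each argument in turn gives $L_{h_j}\le L_{\psi\circ f}$ on pairs of safe records. The other pairs have weight at most $2\cdot2^{-j}$, and Lemma 3.3 finishes the proof. □

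From now on the sample is random, and $f\in\mathcal F$ may depend on it in any way. Put

$$\lambda_j=j^{3/2}2^{j/2}\varepsilon,\qquad\text{so that}\qquad j^3\varepsilon^2/\lambda_j=\lambda_j2^{-j}.\tag{3.3}$$

For the rest of this section assume $\lambda_1\le1/24$, and let $J$ be the largest $j$ with $\lambda_j\le1/24$.

**Lemma 3.5.** *With probability at least $1-\delta$, the following holds for all $1\le j\le J$, $E\in\mathcal T_j$, $E'\in\mathcal T_{j-1}$ and $1\le b\le k$. If $Q$ is $E\setminus E'$ or $E'\setminus E$, and $Q'$ is $Q\cap\{a<b\}$ or $Q\cap\{a>b\}$, then*

$$|P(Q')-\widehat P(Q')|\le\lambda_j\big(\widehat P(Q')+C_12^{-j}\big).\tag{3.4}$$

*Proof.* Fix $j$, the positions of $E$ and $E'$ in their lists, and the order of the difference. By (B2), $Q$ is determined by at most $6j$ codes at fixed positions, together with the records they address. Given these, it does not depend on $f$. Each code has at most $5j$ blocks, so together they contain at most $30mj^2$ addresses.

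*Change of measure.* Consider the reference experiment in which all addresses in these codes are drawn independently from $\pi$, independently of $S$. By Lemma 3.2, the true joint law of $S$ and these codes has density at most

$$K=2^{900mj^3}$$

relative to the reference law. Hence the probability of any event is at most $K$ times its reference probability. This is the max-information argument of [7].

*Concentration in the reference experiment.* As in sample compression [13], condition on the codes and on the records they address. Then $Q$ is fixed. Discard the addressed indices and their neighbors in the dependency graph, whose total weight is at most $30\Delta mj^2/N$. The other records retain their original joint law. Color their indices with $\Delta$ colors so that adjacent indices differ. Records of one color are mutually independent.

Put $\lambda=\lambda_j/2$ and $\xi_i=Np_i\mathbf 1[x_i\in Q]\in[0,1]$. Fix a sign $\sigma\in\{-1,1\}$, and order the indices by increasing or by decreasing rate. Since $e^t\le1+t+t^2$ for $|t|\le1$, the variables

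$$\zeta_i=\sigma\lambda(\xi_i-\mathbb E\xi_i)-\lambda^2\mathbb E\xi_i$$

satisfy $\mathbb Ee^{\zeta_i}\le1$. Let $X_\gamma\ge0$ be the largest sum of the $\zeta_i$ over an initial segment, possibly empty, of color $\gamma$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(X_\gamma\ge z)\le e^{-z}$, and so $\mathbb Ee^{X_\gamma/2}\le2$. By convexity,

$$\mathbb E\exp\Big(\frac1{2\Delta}\sum_\gamma X_\gamma\Big)\le2,\qquad\text{hence}\qquad\mathbb P\Big(\sum_\gamma X_\gamma\ge2\Delta z\Big)\le2e^{-z}.$$

Use both signs and both orders, and restore the discarded indices. With reference probability at least $1-8e^{-z}$, all the sets $Q'$ obtained from $Q$ satisfy

$$|P(Q')-\widehat P(Q')|\le\lambda P(Q')+\rho,\qquad\rho=\frac{2\Delta z}{\lambda N}+\frac{30\Delta mj^2}{N}.\tag{3.5}$$

No union bound over $b$ was needed.

*Union bound.* There are at most $2\cdot4^{2j+3}$ choices of $Q$. Take

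$$z=\log\big(16\cdot4^{2j+3}\,2^jK/\delta\big)\le C\big(dj^3+\log(1/\delta)\big).$$

Under the true law, (3.5) then fails at scale $j$ with probability at most $2^{-j}\delta$. These probabilities sum to at most $\delta$. By (3.3), $\rho\le C\lambda_j2^{-j}$. Finally, since $\lambda\le1/2$, (3.5) gives $P(Q')\le2\widehat P(Q')+2\rho$. Substituting this back in (3.5) bounds the deviation by $\lambda_j\widehat P(Q')+2\rho$, which is (3.4). □

**Lemma 3.6.** *On the event of Lemma 3.5, let $1\le j\le J$. Let $g$ be $L_{h_j}$ or, if $j\ge2$, the positive or negative part of $L_{h_j}-L_{h_{j-1}}$. Then*

$$|P^2g-\widehat P^2g|\le3\lambda_j\big(\widehat P^2g+C_12^{-j}\big).$$

*Proof.* Fix any record $x'=(b,U',W')$ and any $\theta\in[0,1)$. The integers $s$ with $\sup_{w\in W'}l(t_s,h_j(w))\le\theta$ are consecutive, by quasi-convexity. Therefore

$$\Big\{(a,U,W):\sup_{u\in U,\,w\in W'}l(h_j(u),h_j(w))\le\theta\Big\}\in\mathcal T_j ,$$

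and likewise at scale $j-1$ if $j\ge2$. By (3.1), $g(\cdot,x')$ is an integral over $\theta\in[0,1)$ of indicators of sets $Q'$ covered by Lemma 3.5. With $\kappa=C_12^{-j}$, it follows that

$$|Pg(\cdot,x')-\widehat Pg(\cdot,x')|\le\lambda_j\big(\widehat Pg(\cdot,x')+\kappa\big)\quad\text{for every }x'.$$

The same argument applies to $g(x,\cdot)$ for every $x$. Integrating the first inequality against $\widehat P$ and the second against $P$, we get

$$|(P\times\widehat P)g-\widehat P^2g|\le\lambda_j(\widehat P^2g+\kappa),$$

$$|P^2g-(P\times\widehat P)g|\le\lambda_j\big((P\times\widehat P)g+\kappa\big)\le2\lambda_j(\widehat P^2g+\kappa).$$

Adding these proves the lemma. □

## 4. Main results and proofs

The *repair algorithm* receives $S$ and a function $f\in\mathcal F$, and computes $\tau=\widehat R(f)$. If $\lambda_1>1/24$, it returns $\widehat f=f$. Otherwise it proceeds as follows.

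1. Construct $h_1,\dots,h_J$ by (3.2).
2. Let $j_0$ be the largest $j\in\{1,\dots,J\}$ with $\tau\le2^{1-j}$.
3. Return a function $\widehat f$ of least empirical risk $\widehat R$ among $h_{j_0},\dots,h_J$.

Randomness is used only in training. The output is an ordinary score function, and the adversary may know it completely.

**Theorem 4.1.** *Assume the setting of Section 2 and $\varepsilon\le1$. Let $f\in\mathcal F$ be chosen from the sample by any rule, possibly randomized, and let $\tau=\widehat R(f)$. With probability at least $1-\delta$,*

$$R(\widehat f)\le\tau+C\Big(\varepsilon\sqrt{\tau\log^3(e/\tau)}+\varepsilon^2\log^3(e/\varepsilon)\Big),\tag{4.1}$$

*where the square root is read as zero for $\tau=0$. In particular,*

$$R(\widehat f)\le\widehat R(f)+C'\sqrt{\frac{\Delta\,(d+\log(1/\delta))}{k\min_an_a}} .$$

*Proof of Theorem 4.1.* The second bound follows from the first because $t\log^3(e/t)$ is bounded on $(0,1]$. If $\lambda_1>1/24$, then $\varepsilon$ is bounded below and (4.1) is trivial. So assume $\lambda_1\le1/24$, and work on the event of Lemma 3.5. Since $\sqrt2\le\lambda_{j+1}/\lambda_j\le4$,

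$$\sum_{j\le J}\lambda_j\le\frac16,\qquad\lambda_J>\frac1{96}.$$

Write $\Xi(h)=R(h)-\widehat R(h)$, and let $\Gamma=(\tau-\widehat R(\widehat f))_+$ be the empirical gain of the output over $f$.

Lemma 3.4 is only one-sided, so $L_{h_j}$ may be far from $L_f$. The selection rule ties this distance to $\Gamma$. Indeed, for $j_0\le j\le J$,

$$\widehat P^2|L_{h_j}-L_f|=2\widehat P^2(L_{h_j}-L_f)_++\tau-\widehat R(h_j)\le36\cdot2^{-j}+\Gamma.\tag{4.2}$$

Hence $\widehat P^2|L_{h_j}-L_{h_{j-1}}|\le108\cdot2^{-j}+2\Gamma$ for $j_0<j\le J$. Applying Lemma 3.6 to the positive and negative parts gives

$$|\Xi(h_j)-\Xi(h_{j-1})|\le C\lambda_j2^{-j}+6\lambda_j\Gamma .$$

At the first scale, $\widehat R(h_{j_0})\le\tau+18\cdot2^{-j_0}\le20\cdot2^{-j_0}$. Lemma 3.6 thus gives $\Xi(h_{j_0})\le C\lambda_{j_0}2^{-j_0}$. Summing from $j_0$ up to the selected scale, we obtain

$$\Xi(\widehat f)\le\Gamma+C\sum_{j=j_0}^J\lambda_j2^{-j}.$$

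The term $\Gamma$ is offset by the lower empirical risk of the output:

$$\widehat R(\widehat f)+\Gamma=\max\{\tau,\widehat R(\widehat f)\}\le\tau+18\cdot2^{-J}\le\tau+C\lambda_J2^{-J}.$$

Here we used $\widehat R(\widehat f)\le\widehat R(h_J)$, Lemma 3.4 and $\lambda_J>1/96$. Consequently,

$$R(\widehat f)\le\tau+C\varepsilon\sum_{j\ge j_0}j^{3/2}2^{-j/2}\le\tau+C'\varepsilon\,j_0^{3/2}2^{-j_0/2}.$$

If $j_0<J$, then $2^{-j_0}<\tau\le2^{1-j_0}$, and the last term is at most $C\varepsilon\sqrt{\tau\log^3(e/\tau)}$. If $j_0=J$, then by (3.3) it equals $C'J^3\varepsilon^2/\lambda_J$. Since $\lambda_J>1/96$ and $J\le2\log_2(1/\varepsilon)$, this is at most $C\varepsilon^2\log^3(e/\varepsilon)$. □

Repairing an empirical minimizer gives the minimax rate. The lower bound holds for every function space with $d\ge2$.

**Theorem 4.2.**

1. *There is a learner such that, for every sampling model of Section 2.2, with probability at least $1-\delta$,*
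$$R(\widehat f)-\inf_{f\in\mathcal F}R(f)\le C\min\{1,\varepsilon\}.$$
2. *Let $l=l_0$, $d\ge2$ and $\delta\le1/8$, and let $n_1=\dots=n_k$ be a multiple of $\Delta$. For every learner there is a sampling model without perturbation, that is, with $U_i=W_i=\{v_i\}$, in which its output $h$ satisfies, with probability at least $\delta$,*
$$R(h)-\inf_{f\in\mathcal F}R(f)\ge c\min\{1,\varepsilon\}.$$
*For $d=\infty$ this holds with right-hand side $c$.*

*Proof of Theorem 4.2. Upper bound.* We may assume $\varepsilon\le1/2$. Choose $f\in\mathcal F$ with $\widehat R(f)\le\inf_{\mathcal F}\widehat R+\varepsilon$, and repair it with confidence parameter $\delta/2$. Fix a nonrandom $f^*\in\mathcal F$ with $R(f^*)\le\inf_{\mathcal F}R+\varepsilon$. By Theorem 4.1, it suffices to show that $\widehat R(f^*)\le R(f^*)+C\varepsilon$ with probability at least $1-\delta/2$.

We have $\widehat R(f^*)=\sum_{a_i<a_{i'}}p_ip_{i'}L_{f^*}(x_i,x_{i'})$. Pairs of adjacent indices have total weight at most $\Delta/N$, so $\mathbb E\widehat R(f^*)\le R(f^*)+\Delta/N$.

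Janson's inequality [12] states the following. If $M$ variables with values in $[0,\eta]$ have a dependency graph of maximum degree at most $\chi-1$, then their sum exceeds its mean by $t$ with probability at most $\exp(-2t^2/(\chi M\eta^2))$.

Take $\eta=1/(k^2n_1\cdots n_k)$, and split each term of $\widehat R(f^*)$ into $p_ip_{i'}/\eta$ equal parts. Then $M\le1/\eta$. Join two parts when their pairs contain equal or adjacent indices. This is a dependency graph. The pairs joined to a given pair, including itself, have weight at most $4\Delta/N$, so we may take $\chi\le4\Delta/(N\eta)$. The tail bound becomes $\exp(-Nt^2/(2\Delta))$, and $t=2\varepsilon$ completes the upper bound.

*Lower bound.* We use Assouad's method and the Pinsker and Bretagnolle–Huber inequalities [17]. Put $r=\lfloor d/2\rfloor$, or take $r$ arbitrarily large if $d=\infty$. Fix shattered points $v_1^\pm,\dots,v_r^\pm$. For $\sigma\in\{-1,1\}^r$, write $\sigma(v_s^\pm)=\pm\sigma_s$. For $0<\beta\le1/2$, let rate $a$ have the distribution

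$$\mathcal D^a_\sigma(v)=\frac{1+\beta\gamma_a\sigma(v)}{2r},\qquad \gamma_a=\frac{k+1-2a}{k-1}\in[-1,1].$$

In each rate, draw $n_a/\Delta$ independent vertices and repeat each one $\Delta$ times. There are $N'=N/\Delta$ independent observations in total.

Put $O(v,w)=\operatorname{sign}(h(v)-h(w))$, so that $l_0(h(v),h(w))=(1-O(v,w))/2$. We have

$$\mathcal D^a_\sigma(v)\mathcal D^b_\sigma(w)-\mathcal D^a_\sigma(w)\mathcal D^b_\sigma(v)=\frac{\beta(\gamma_a-\gamma_b)(\sigma(v)-\sigma(w))}{4r^2},$$

and $\sum_{a<b}(\gamma_a-\gamma_b)=k(k+1)/3$. By shattering, some member of $\mathcal F$ places all points with $\sigma(v)=1$ above all points with $\sigma(v)=-1$. Since $O$ is antisymmetric, it follows that

$$R(h)-\inf_{\mathcal F}R=\frac{\beta(k+1)}{12k}\,\mathcal E_\sigma,\qquad \mathcal E_\sigma=1-\frac1{r^2}\sum_{\sigma(v)=1,\ \sigma(w)=-1}O(v,w)\in[0,2].\tag{4.3}$$

Antisymmetry also gives

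$$\mathcal E_\sigma=1-\frac1r\sum_s\sigma_s\theta_s,\qquad\theta_s=\frac1{2r}\sum_w\big(O(v_s^+,w)-O(v_s^-,w)\big)\in[-2,2].$$

Flipping one coordinate of $\sigma$ gives a Kullback–Leibler divergence of at most $4\beta^2N'/r$ between the sample laws. Choose $\beta=\min\{1/2,\sqrt{r/(32N')}\}$. By Pinsker's inequality, their total variation distance is at most $1/4$. For uniform $\sigma$, therefore, $\mathbb E\sigma_s\theta_s\le1/2$ and $\mathbb E\mathcal E_\sigma\ge1/2$. Hence, for some $\sigma$, we have $\mathcal E_\sigma\ge1/4$ with probability at least $1/8\ge\delta$.

For the confidence term, choose $\beta=\min\{1/2,\sqrt{\log(1/(4\delta))/(4N')}\}$. The sample laws for $\sigma$ and $-\sigma$ have divergence at most $4\beta^2N'$, and $\mathcal E_\sigma+\mathcal E_{-\sigma}=2$. The Bretagnolle–Huber inequality gives

$$\mathbb P_\sigma(\mathcal E_\sigma\ge1)+\mathbb P_{-\sigma}(\mathcal E_{-\sigma}\ge1)\ge\tfrac12e^{-4\beta^2N'}\ge2\delta .$$

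Use whichever of the two constructions has the larger $\beta$. Since $r\ge d/3$ for finite $d$, and $\log(1/(4\delta))\ge\frac13\log(1/\delta)$, the claim follows from (4.3). □

**Remark 4.3.** Robust binary classification is a special case. Take $\mathbb I=[0,1]$, and add two points $\top,\bot$ on which every classifier in the class equals $1$ and $0$, respectively. An example with perturbation set $B$ becomes $(U,W)=(B,\{\bot\})$ if it is positive, and $(\{\top\},B)$ if it is negative. Divide an IID sample into two halves, regarded as rates 1 and 2, and take

$$l(s,t)=\tfrac12\big(\mathbf 1[s\le\tfrac12]+\mathbf 1[t>\tfrac12]\big).$$

Then $8R(h)$ bounds the robust error of $\mathbf 1[h>1/2]$, with equality on the class. So Theorem 4.2 contains the worst-case agnostic rate of [11], although not its sharper first-order bound. Moreover, [16] exhibits a class of VC dimension one that no learner with outputs in the class can learn robustly. Thus $\widehat f$ cannot in general be required to lie in $\mathcal F$, and minimizing the perturbed empirical risk without repair can fail.

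## 5. Conclusion, discussion, and open problem

Under the misranking loss, an ontology function space is learnable under all perturbations exactly when it is learnable without perturbation, namely when $d<\infty$. For $d\ge2$ and equal sample sizes, the two minimax rates agree up to a universal constant. Unequal distributions do not change the rate, and local dependence costs a factor $\sqrt\Delta$. This answers the open problem of [10] for heterogeneous data with a dependency graph of bounded degree.

Two examples show why the classification theorems do not give the result directly.

First, let $V=\{1,2\}\times\mathbb N$, and let $\mathcal F$ consist of the functions that are nondecreasing on each copy of $\mathbb N$. Then $d=2$. The choices $f(1,i)=i$ and $f(2,i)=i\pm1/3$ order the pairs $((1,i),(2,i))$ in every possible way. The class of pairwise comparisons therefore has infinite VC dimension.

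Second, the repair theorem is false for the two error probabilities of a single level set. Take $k=2$ with $n$ independent records per rate. Let $K=\lfloor n^{1/3}\rfloor$, $V=\{0,\dots,K\}$ and $\mathcal F=\{\mathbf 1_{V\setminus\{s\}}:1\le s\le K\}$, so that $d=2$ for large $n$. In rate 1, let $U$ contain $0$, and each other point independently with probability $1/2$. In rate 2, let $W$ be a uniform singleton in $\{1,\dots,K\}$. Consider the errors $\mathbb P(U\not\subseteq A)$ and $\mathbb P(W\subseteq A)$ of a set $A$. By standard binomial tail estimates, with probability tending to one, some $V\setminus\{s\}$ has empirical errors at most

$$\tfrac12-c\sqrt{\log n/n}\qquad\text{and}\qquad 1-\tfrac1{2K}.$$

Yet every $A\subseteq V$ has first error at least $1/2$ or second error equal to $1$. So no set comes within $O(n^{-1/2})$ of both empirical errors. Theorem 4.1 avoids this obstruction because (4.2) balances gains and losses over the whole risk.

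Our analysis has limits. The target law of each rate is the average of its training laws, and the learner must know the perturbation sets of the training vertices. The map $\Psi$ solves $m^m$ consistency problems, so we make no claim of computational efficiency. It remains open whether the logarithms in the small-risk bound (4.1) can be removed, as they can for IID classification [11]. The exact rate for large $k$ and very unequal sample sizes is also open.
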